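# Optimal Round–Query Tradeoffs for Finding Connected Components of an Unknown Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown graph on $n$ known vertices is accessed through an oracle that returns all vertices connected to a query set. Shi and West determined how many queries are needed to find its components when each query may depend on all earlier answers. We determine how much of this adaptivity can be removed. For every $r$, the worst-case randomized query complexity with $r$ rounds of parallel queries is $\Theta(\log n\cdot\log^{(r)}n)$, where $\log^{(r)}$ is the $r$-fold logarithm, taken to be at least 1. Thus $O(\log n)$ queries can be arranged in $\log^*n$ rounds, and they require $\log^*n-O(1)$ rounds. A deterministic algorithm with $q_i$ queries in round $i$ exists if and only if $\prod(q_i+1)\ge n$. We also determine the randomized complexity, up to a factor depending only on $r$, when an upper bound $k\ge\max\{4,r+2\}$ on the number of components is given.

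## 1 Introduction

Let $G$ be a graph with a known set $V$ of $n$ vertices and an unknown set of edges. A *query* is a set $S\subseteq V$. Its answer $Q(S)$ is the union of the components of $G$ that meet $S$. We must find the partition of $V$ into components. An *$r$-round* algorithm submits its queries in $r$ batches, and each batch may depend only on the answers to earlier batches.

The oracle models the diagnosis of short faults in a wiring network, where a query is a test vector and a component is a set of shorted nets [8, 9]. A batch is a list of test vectors that can be applied without stopping. The number of rounds is the number of times the tester must collect and analyze the responses.

The two extreme cases are known. Shi and Fuchs [8] showed that the deterministic complexity in one round is $n-1$. With no limit on rounds, Shi and West [9] proved that graphs with $k$ components require $\Theta(\min\{k,\log n\})$ deterministic queries and $\Theta(\min\{k,\log k+\log\log n\})$ randomized queries. Their algorithms spend one round on each query. When $k$ is unrestricted, both bounds are $\Theta(\log n)$, so randomization saves no more than a constant factor in queries. We know of no earlier tight bounds for intermediate numbers of rounds. For other oracles, such as one that tells whether two elements share a part, round–query tradeoffs for learning partitions were obtained by Black, Mazumdar and Saha [2] and by Chakrabarty, Dudeja and Saulpic [3].

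Logarithms have base 2. Put $\log^{(0)}x=x$ and $\log^{(i+1)}x=\max\{1,\log(\log^{(i)}x)\}$, and let $\log^*n$ be the least $i$ with $\log^{(i)}n=1$. For $4\le k\le n$, let $R_r(n,k)$ be the least worst-case number of queries of a randomized $r$-round algorithm that succeeds with probability at least $2/3$ on every $n$-vertex graph with at most $k$ components. Unlike in [9], the bound $k$ is given to the algorithm. Taking $k=n$ gives it no information. Throughout, $L=\log k$ and

$$T_r(n,k)=(L\log n)^{1/r}+L\max_{0\le j\le r-2}\log^{(r-1-j)}\min\Big\{L,\frac{\log n}{L^j}\Big\},$$

where the second term is absent when $r=1$. Table 1 lists our results.

**Table 1.** Number of queries required in $r$ rounds.

| Algorithms | Conditions | Queries |
|---|---|---|
| **Deterministic** | all graphs, $r\le\log n$ | $\Theta(rn^{1/r})$ |
| **Randomized** | all graphs, every $r$ | $\Theta(\log n\cdot\log^{(r)}n)$ |
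| **Randomized** | at most $k$ components, $k\ge\max\{4,r+2\}$, fixed $r$ | $\Theta(T_r(n,k))$ |

The constants in the first two rows are absolute. Hence a deterministic algorithm with $O(\log n)$ queries needs $\Omega(\log n)$ rounds, while for randomized algorithms the optimal number of rounds is $\log^*n-O(1)$. The third row gives $\Theta(\log k\log n)$ for one round and $\Theta(\sqrt{\log k\log n}+\log k\log\log k)$ for two. Our randomized algorithms may report failure, but they never report a wrong partition. The lower bounds allow wrong answers. By Markov's inequality they also apply to the expected number of queries of an algorithm that is always correct.

The main result is the lower bound in the second row. Suppose there are polynomially many components of each size $1,2,4,\dots,2^s$. We show that after one round of $O(\log n)$ queries, polynomially many components in each of $\Omega(\log s)$ consecutive sizes have responded identically. These components form an exact smaller copy of the input distribution, so the argument can be repeated.

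Several ingredients come from earlier work. Sampling at geometrically spaced rates is standard for estimating the number of defectives in group testing [4]. The fact that a fixed set is informative about random sets of only a few sizes underlies the randomized lower bound of [9] and the $\Omega(\log^2n)$ bound for radio broadcast [1]. Round elimination comes from communication complexity [6], where Sağlam and Tardos [7] proved a tradeoff of the same iterated-logarithm shape for sparse set disjointness. Our deterministic lower bound uses Tverberg's proof [11] of Lindström's theorem on equal unions [5].

## 2 Deterministic Algorithm

We extend the halving algorithm of [9]. It maintains pairs $(X,R)$ such that the sets $X$ partition $V$ and $Q(R)=X$ for each pair. With $q$ queries in a round, we can cut each $R$ into $q+1$ pieces.

**Algorithm** 1.
**Input:** A vertex set $V$ and nonnegative integers $q_1,\dots,q_r$.
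**Output:** The components.
**Method:**
1: $P\leftarrow\{(V,V)\}$.
2: **For** $i\leftarrow1$ **to** $r$
3: $\quad$ For each $(X,R)\in P$, split $R$ as evenly as possible into $R_1,\dots,R_{q_i+1}$.
4: $\quad$ For $a=1,\dots,q_i$ in parallel, query the union of the sets $R_a$ over all pairs.
5: $\quad$ Put $v\in X$ into $X_a$, where $a$ is the first of these answers to contain $v$, or $a=q_i+1$ if none does.
6: $\quad$ Replace each $(X,R)$ by the pairs $(X_a,R_a\cap X_a)$ with $X_a\neq\emptyset$.
7: Report the sets $X$.
**End of Algorithm.**

**Theorem 1.** *If $\prod_{i=1}^r(q_i+1)\ge n$, then Algorithm 1 finds the components.*

*Proof.* Each $X_a$ is a union of components. If $a\le q_i$, each of these components meets $R_a$ by construction. A component in $X_{q_i+1}$ meets $R$ and misses the first $q_i$ pieces, so it meets the last piece. Thus the property $Q(R)=X$ is preserved. At the end, $|R|\le\lceil n/\prod(q_i+1)\rceil=1$ for every pair, so every $X$ is a component. □

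## 3 Randomized Algorithm

The randomized algorithm replaces the sets $R$ by a weight function $w:V\to[0,\infty)$. Write $w(C)=\sum_{v\in C}w(v)$, and call $w$ *$s$-balanced* if $1\le w(C)\le2^s$ for every component $C$. The constant function 1 is $(\log n)$-balanced. The first $r-1$ rounds improve the balance, and the last round separates the components.

To draw a *sample of rate $\lambda$*, place a Poisson number of tokens with mean $\lambda w(v)$ on each vertex $v$, and query the set of vertices holding tokens. All token counts are independent.

**Algorithm** 2.
**Input:** A vertex set $V$, a bound $k$, and real numbers $d_1,\dots,d_r,q_1,\dots,q_{r-1}\ge1$.
**Output:** The components, or "failure".
**Method:**
1: $w(v)\leftarrow1$ for all $v$.
2: **For** $i\leftarrow1$ **to** $r-1$
3: $\quad w\leftarrow\mathcal B(w,d_i,q_i)$.
4: Report $\mathcal F(w,d_r)$.
**End of Algorithm.**

**Procedure** $\mathcal B(w,s,q)$.
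**Input:** Weights $w$ and real numbers $s,q\ge1$.
**Output:** New weights $w'$.
**Method:**
1: $b\leftarrow\max\{1,s/q\}$, $\ \rho\leftarrow\lceil q/s\rceil$, $\ \lambda\leftarrow2+8L/\rho$.
2: In one round, draw $\rho$ samples of rate $\lambda2^{-bj}$ at each level $j=0,\dots,\lfloor s/b\rfloor$.
3: Let $j(v)$ be the largest level at which $v$ lies in at least $\rho/2$ answers, or 0 if there is none.
4: **Return** $w'$, where $w'(v)$ is $2/\rho$ times the number of tokens placed on $v$ at level $j(v)$.
**End of Procedure.**

**Procedure** $\mathcal F(w,s)$.
**Input:** Weights $w$ and a real number $s\ge1$.
**Output:** The components, or "failure".
**Method:**
1: In one round, draw $\lceil50L\rceil$ samples of rate $2^{-j}$ for each $j=0,\dots,\lfloor s\rfloor$.
2: Put two vertices in the same class if they lie in exactly the same answers.
3: **If** each class meets some query of this round in exactly one vertex, **return** the classes.
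4: **Return** "failure".
**End of Procedure.**

The progress made by one round is described by the nondecreasing function

$$\varphi(x)=\max\{1,\ x,\ \log(L\min\{1,x\})\},\qquad x>0.$$

Since $L\ge2$, we have $\varphi(x)=1$ exactly when $x\le2/L$. In the next two lemmas, $G$ has at most $k$ components.

**Lemma 2.** *Procedure $\mathcal B$ uses at most $4q$ queries. If $w$ is $s$-balanced, then $w'$ is $10\varphi(s/q)$-balanced with probability at least $1-k^{-4}$.*

*Proof.* The number of queries is at most $q+1$ if $s\ge q$, and at most $\lceil q/s\rceil(s+1)\le4q$ otherwise.

Fix a component $C$. All its vertices have the same value $j(v)$, which we denote by $j(C)$. At the level $j^*=\lfloor(\log w(C))/b\rfloor$, the mean number of tokens that one sample places on $C$ lies in $[\lambda,\lambda2^b)$. The probability that at least half of these samples miss $C$ is at most
$$2^\rho e^{-\lambda\rho/2}=2^\rho e^{-\rho-4L}\le e^{-4L}.$$
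Outside this event, $j(C)\ge j^*$ and at least $\rho/2$ samples of level $j(C)$ meet $C$. Hence $w'(C)\ge1$.

The total number $Z$ of tokens on $C$ at levels $j\ge j^*$ is Poisson with mean at most $\nu=2\rho\lambda2^b$. Therefore
$$\Pr[Z>3\nu]\le e^{-3\nu}E[e^Z]\le e^{(e-4)\nu}\le e^{-4L}.$$
Let $f=\varphi(s/q)$, so that $b\le f$ and $L/\rho\le L\min\{1,s/q\}\le2^f$. Outside both events,
$$w'(C)\le6\nu/\rho=24\cdot2^b(1+4L/\rho)\le120\cdot4^f\le2^{10f}.$$
The total failure probability is at most $2ke^{-4L}\le k^{-4}$. □

**Lemma 3.** *Procedure $\mathcal F$ uses $O(sL)$ queries and never returns a wrong partition. If $w$ is $s$-balanced, it fails with probability at most $k^{-4}$.*

*Proof.* The query count is immediate. Each class $X$ is a union of components. Suppose $S\cap X=\{v\}$ for a query $S$. Then $v\in Q(S)$, so $X\subseteq Q(S)$. Every component in $X$ therefore contains $v$, and $X$ is a component.

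For a component $C$, consider a sample with $j=\lfloor\log w(C)\rfloor$. It places exactly one token on $C$ with probability at least $2e^{-2}>1/12$. If $C'$ is another component with $w(C')\le w(C)$, the sample meets $C$ and misses $C'$ with probability at least $(1-e^{-1})e^{-2}>1/12$. The procedure succeeds if each of these at most $k^2$ events occurs in some sample. So it fails with probability at most $k^2e^{-50L/12}\le k^{-4}$. □

For a real number $q\ge L$, consider the recurrence

$$s_0=\log n,\qquad s_i=\varphi(s_{i-1}/q).\tag{1}$$

The term $s_r$ is continuous and nonincreasing in $q$, and it equals 1 for large $q$. Let $W_r=W_r(n,k)$ be the least $q\ge L$ for which $s_r=1$. This quantity governs both the algorithm and the lower bound.

**Lemma 4.** *For all $r\ge1$ we have $W_r\ge\frac14L\log^{(r)}k$ and $T_r(n,k)/(r+4)\le W_r\le T_r(n,k)$.*

*Proof.* Let $c=q/L\ge1$ and $g(s)=\log^{(1)}\min\{L,s/c\}$. Then $\varphi(s/q)=\max\{s/q,g(s)\}$. The function $g$ is nondecreasing and $1\le g\le L\le q$. Induction gives $s_i=\max_{0\le j\le i}g^{i-j}(s_0/q^j)$, where powers of $g$ denote iteration. Now $s_r=1$ exactly when $s_{r-1}\le2c$, that is, when

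$$q^r\ge\tfrac12L\log n\qquad\text{and}\qquad g^{r-1-j}(s_0/q^j)\le2c\quad(0\le j\le r-2).\tag{2}$$

Put $m_j=\min\{L,s_0/L^j\}$. Since $g^{r-1-j}(s_0/q^j)\le\log^{(r-1-j)}m_j$, the value $q=T_r(n,k)\ge L$ satisfies (2).

Conversely, assume (2). Fix $j\le r-2$, and put $a=j+2$ and $y_i=g^i(s_0/q^j)$. We claim that $\log^{(i)}m_j\le y_i+ac$ for all $i\ge1$. For $i=1$ this follows from $y_1\ge\log^{(1)}(m_j/c^{j+1})$. For the induction step, $y_i\le L$ gives $y_{i+1}=\log^{(1)}(y_i/c)$, and hence
$$y_i+ac\le c\,(1+a/2)\,2^{y_{i+1}}.$$
Taking logarithms proves the claim, because $\log c+\log(1+a/2)\le c+a/2\le ac$.

By (2), we obtain $L\log^{(r-1-j)}m_j\le(j+4)q$. Also $(L\log n)^{1/r}\le2q$, so $T_r(n,k)\le(r+4)q$. For $r\ge2$, the first assertion is the case $j=0$, where $m_0=L$. For $r=1$ it follows from $q\ge\frac12L\log n$. □

**Theorem 5.** *For every $r$, given a bound $k$ on the number of components, the components can be found in $r$ rounds of $O(W_r)$ queries each, with failure probability at most $k^{-3}$.*

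*Proof.* If $r\ge k$, query one unclassified vertex in each round. Otherwise take the sequence (1) with $q=W_r$, and run Algorithm 2 with $d_i=10s_{i-1}$ and $q_i=10W_r$. By Lemma 2, the weights before round $i$ are $d_i$-balanced unless an earlier call of $\mathcal B$ has failed. The last round uses $O(s_{r-1}L)=O(W_r)$ queries. The failure probability is at most $rk^{-4}$. □

When $k=n$, we can avoid a factor $r$ in the total by making the middle rounds smaller.

**Theorem 6.** *For every $r$, the components of any $n$-vertex graph can be found in $r$ rounds with $O(\log n\cdot\log^{(r)}n)$ queries in total and failure probability at most $n^{-3}$.*

*Proof.* We may assume $n\ge2^{16}$ and $r\le\log^*n$. Take $k=n$ and $a_i=\log^{(i)}n$. Run Algorithm 2 with $d_i=20a_i$, with $q_1=20L$, and with $q_i=20L/a_i$ for $1<i<r$.

We have $\varphi(d_1/q_1)=\varphi(1)=a_2$. For $i>1$ we have $d_i/q_i=a_i^2/L\le1$, so $\varphi(d_i/q_i)\le2a_{i+1}$. Lemma 2 therefore maintains the required balance, and the failure probability is at most $rn^{-4}$.

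The numbers $a_2,\dots,a_{r-1}$ exceed 1, and consecutive ones satisfy $a_i=2^{a_{i+1}}\ge\frac32a_{i+1}$. Their reciprocals sum to at most 3, so the calls of $\mathcal B$ use $O(L)$ queries together. The last round uses $O(La_r)$. □

## 4 Lower Bounds

All our round eliminations use *contraction*, which is the simulation in Lemma 8 of [9]. Suppose we know disjoint nonempty sets of vertices, called *groups*, each lying inside a component. Suppose also that the vertices outside the groups form known components. What remains unknown is a partition of the set of groups. A query $S\subseteq V$ can be answered by one query about that partition, namely the set of groups that meet $S$. An algorithm for $V$ thus gives an algorithm for the groups, with the same number of queries in each round. In particular, a lower bound for fewer than $n$ vertices also holds for $n$ vertices.

**Theorem 7.** *If $\prod_{i=1}^r(q_i+1)<n$, then no deterministic algorithm with at most $q_i$ queries in round $i$ finds the components, even if there are at most $r+2$ of them.*

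*Proof.* We use induction on $r$. For $r=0$ we have $n\ge2$, and there may be one component or two.

For $r\ge1$, put $q=q_1$ and $m=1+\prod_{i\ge2}(q_i+1)$, so that $n\ge(m-1)(q+1)+1$. Let $S_1,\dots,S_q$ be the queries of the first round, and map each vertex to its incidence vector in $\{0,1\}^q$. Tverberg's theorem [10] states that any family of at least $(m-1)(q+1)+1$ points of $\mathbb R^q$ can be split into $m$ classes whose convex hulls share a point $z$. For each class, write $z$ as a convex combination of its points, and let the vertices with positive coefficients form a group.

Each group meets $S_a$ exactly when $z_a>0$. Let the remaining vertices, if there are any, form one component. The first-round answers are then the same for all partitions of the groups. Contract, and apply the induction hypothesis to the $m$ groups. □

By Theorems 1 and 7 and the inequality of arithmetic and geometric means, the deterministic complexity is at least $r(n^{1/r}-1)$ for fixed batch sizes and at most $r(\lceil n^{1/r}\rceil-1)$. The same lower bound holds if batch sizes depend on earlier answers, since the construction answers any $q$ queries on $n$ vertices while keeping $\lceil n/(q+1)\rceil$ groups. This gives the first row of Table 1.

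For randomized algorithms we follow Yao [12]. It suffices to give a distribution of partitions on which every deterministic algorithm succeeds with probability less than $2/3$.

**Lemma 8.** *$R_r(n,k)=\Omega(L)$, with an absolute constant.*

*Proof.* On $k$ vertices, attach each of the last $\lceil k/2\rceil$ vertices to a random one of the first $\lfloor k/2\rfloor$. A deterministic algorithm with $t$ queries has at most $2^{kt}$ outputs. Hence success probability $2/3$ requires $2^{kt}\ge\frac23\lfloor k/2\rfloor^{k/2}$. □

Fix a real number $q\ge1$. For a distribution $\mu$ of partitions, let $P_r(\mu)$ be the highest success probability of a deterministic $r$-round algorithm with at most $q$ queries per round. Thus $P_0(\mu)$ is the largest probability of a single partition. Let $D(N,u)$ be the uniform distribution on the partitions of $N(2^{u+1}-1)$ elements that have exactly $N$ parts of each size $1,2,4,\dots,2^u$.

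We first find a size at which a given batch of queries yields little information. Let $h$ be the binary entropy function.

**Lemma 9.** *Let $\{S_a\}$ be at most $q$ subsets of $V$, and let $J\ge1$ be an integer with $2^{J-1}\le|V|$. For $0\le j<J$, let $p_{aj}$ be the probability that a uniformly random $2^j$-subset of $V$ meets $S_a$, and put $H_j=\sum_ah(p_{aj})$. Then*
$$\frac1J\sum_jH_j\le\frac{14q}J\qquad\text{and}\qquad\min_jH_j\le\frac{40q}J\,2^{-J/(8q)}.$$

*Proof.* Discard empty sets, and put $\xi_a=\log(|V|/|S_a|)$. We have $p_{aj}\le2^{j-\xi_a}$ and $1-p_{aj}\le\exp(-2^{j-\xi_a})\le2^{\xi_a-j}$. Hence

$$\min\{p_{aj},1-p_{aj}\}\le2^{-|j-\xi_a|}.\tag{3}$$

By the standard inequality $h(p)\le2\sqrt{p(1-p)}$, for every integer $d\ge0$,
$$\sum_{j:\,|j-\xi_a|\ge d}h(p_{aj})\le\frac{4\cdot2^{-d/2}}{1-2^{-1/2}}\le14\cdot2^{-d/2}.$$
Taking $d=0$ proves the first bound.

Now take $d=\lfloor J/(4q)\rfloor$. At most $2dq\le J/2$ values of $j$ are at distance less than $d$ from some $\xi_a$. The average of $H_j$ over the other values is at most $(28q/J)2^{-d/2}\le(40q/J)2^{-J/(8q)}$. □

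The next lemma removes one round. It allows most components to be identified in that round, and it builds the smaller instance from the rare components whose groups all respond alike.

**Lemma 10.** *Suppose a partition of $V$ is generated in two steps. Step 1 chooses, from any distribution, $N(2^{u+1}-1)$ groups and a partition of the other vertices. Step 2 independently merges the groups into parts according to $D(N,u)$.*

*Let $\mathcal A$ be a deterministic $r$-round algorithm with at most $q$ queries per round, and let $\hat p_a$ be the fraction of groups meeting its $a$-th first-round query. Suppose $E[\sum_ah(\hat p_a)]\le H$. If $\eta>0$ and $N'$ is an integer with*
$$1\le N'\le\tfrac12N\,2^{-2^{u+1}\eta},$$
*then $\mathcal A$ succeeds with probability at most*
$$P_{r-1}(D(N',u))+\frac H\eta+\frac{2(u+1)}{N'}.$$

*Proof.* By Markov's inequality, $\sum_ah(\hat p_a)\le\eta$ except with probability at most $H/\eta$. Fix an outcome of Step 1 with this property.

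The *signature* of a group records which first-round queries it meets. By subadditivity, the signature of a uniformly chosen group has entropy at most $\eta$. Some signature is therefore shared by a fraction $\alpha\ge2^{-\eta}$ of the groups. Fix one such signature, call its groups *good*, and call a part of Step 2 good if all its groups are good. The hypothesis on $N'$ gives $N\ge2$ and $\alpha\ge2/N\ge1/(N-1)$.

Let $M=N(2^{u+1}-1)$. A given part with $m\le2^u$ groups is good with probability
$$p=\prod_{i=0}^{m-1}\frac{\alpha M-i}{M-i}.$$
Since $i\le M/N$, each factor satisfies
$$\frac{\alpha M-i}{M-i}=1-\frac{(1-\alpha)M}{M-i}\ge\alpha-\frac{1-\alpha}{N-1}\ge\alpha^2.$$
Thus $p\ge\alpha^{2^{u+1}}\ge2N'/N$.

The factors are nonincreasing in $i$, so two given parts of size $m$ are both good with probability at most $p^2$. The number of good parts of size $m$ therefore has mean $Np\ge2N'$ and variance at most $Np$. By Chebyshev's inequality, it is less than $N'$ with probability at most $4/(Np)\le2/N'$. Hence, except with probability at most $2(u+1)/N'$, there are at least $N'$ good parts of every size.

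In that case, *keep* $N'$ good parts of each size, chosen uniformly at random. Reveal the outcome of Step 1 and all parts that are not kept. This information determines the first-round answers, since each query meets either all kept groups or none.

Given the revealed information, the partition of the kept groups has distribution $D(N',u)$. Indeed, rearranging these groups into parts of the same sizes gives an equally likely outcome of Step 2. It also preserves the number of good parts of each size, and hence the probability of the choice of kept parts. By contraction, the remaining $r-1$ rounds succeed with conditional probability at most $P_{r-1}(D(N',u))$. □

Iterating Lemma 10 reproduces the recurrence (1).

**Theorem 11.** *Let $K=2^{40}$, let $r\ge1$, and suppose $(\log n)^{10}\le k\le n$ and $L\le q<W_r/K$. Every randomized $r$-round algorithm with at most $q$ queries per round succeeds with probability less than $1/10$ on some $n$-vertex graph with at most $k$ components.*

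*Proof.* Put $s_0=\log n$, $x_i=s_{i-1}/(Kq)$ and $s_i=\varphi(x_i)$. Since $Kq<W_r$, we have $s_r>1$. A term equal to 1 would be followed only by terms equal to 1, so $s_i>1$ and $Lx_i>2$ for $1\le i\le r$. Checking the three terms in the definition of $\varphi$ gives

$$s_i\le Lx_i\le s_{i-1}/K\qquad\text{and}\qquad2^{s_i}\le Lx_i2^{x_i}.\tag{4}$$

In particular, $K^r\le\log n\le k^{1/10}$. Define
$$u_i=\lfloor s_i/3\rfloor+10,\qquad\eta_i=L\,4^{-u_i},$$
$$N_0=\lceil\sqrt k\,\rceil,\qquad N_i=\Big\lfloor\tfrac12N_{i-1}\,k^{-2^{1-u_i}}\Big\rfloor.$$

By (4), $u_i\le11s_i\le u_{i-1}/2$. The $u_i$ are thus distinct integers, each at least 10, and $\sum_i2^{-u_i}\le2^{-9}$. Since $\lfloor y/2\rfloor\ge y/4$ for $y\ge2$, induction gives
$$N_i\ge4^{-i}k^{1/2-1/256}\ge k^{1/3}\qquad(i\le r).$$
The distribution $D(N_0,u_0)$ has at most $2^{12}n^{5/6}\le n$ vertices and at most $2\sqrt k\log n\le k$ parts. It remains to bound $P_r(D(N_0,u_0))$.

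Fix $1\le i\le r$ and a deterministic algorithm with $r-i+1$ rounds for $D(N_{i-1},u_{i-1})$. Apply Lemma 9 to its first-round queries, with $J=\lceil u_{i-1}/2\rceil\ge Kqx_i/6$. Using (4), we obtain $j<J$ such that
$$H_j\le\frac{240}{Kx_i}\,2^{-Kx_i/48}\le\frac{240}K\,L\,2^{-s_i}\le L\,8^{-u_i}.$$

Since $j+u_i\le u_{i-1}$, we can generate the input as follows. Order the vertices at random. Cut off $N_{i-1}$ parts of each required size outside $\{2^j,\dots,2^{j+u_i}\}$, and cut the remaining vertices into groups of size $2^j$. Then merge the groups according to $D(N_{i-1},u_i)$. The result has the required part sizes, and its distribution is invariant under permutations of the vertices. It is therefore distributed as $D(N_{i-1},u_{i-1})$.

Each group is a uniformly random $2^j$-subset, so concavity of $h$ gives $E[\sum_ah(\hat p_a)]\le H_j$. Lemma 10, with $\eta=\eta_i$ and $N'=N_i$, yields
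$$P_{r-i+1}(D(N_{i-1},u_{i-1}))\le P_{r-i}(D(N_i,u_i))+2^{-u_i}+2(u_i+1)k^{-1/3}.$$

By (4), $\sum_{i=1}^r2(u_i+1)\le24\sum_{i=1}^rs_i\le\log n$. Also $D(N_r,u_r)$ is uniform on more than $2^{10}$ partitions. Summing over $i$ gives
$$P_r(D(N_0,u_0))\le2^{-10}+2^{-9}+k^{-1/3}\log n<1/10.$$
□

When $k<(\log n)^{10}$, we may not have enough components to use every size. We then choose the sizes at random, as in [9].

Let $\mu$ be a distribution of partitions of $m\ge2$ elements, let $n\ge m^2$, and put $J=\lceil\frac12\log n\rceil$. Define a distribution $\mu^{[n]}$ on $n$ vertices as follows. Choose $j$ uniformly from $\{0,\dots,J-1\}$, choose $m$ disjoint random groups of size $2^j$, and merge them according to $\mu$. The remaining vertices form one additional part.

**Lemma 12.** *$P_r(\mu^{[n]})\le P_{r-1}(\mu)+q(2\log m+5)/J$.*

*Proof.* By (3), for a given $j$, a nonempty first-round query $S_a$ meets some but not all groups with probability at most $\min\{1,m2^{-|j-\xi_a|}\}$. These bounds sum over $j$ to at most $2\log m+5$. So, except with probability at most $q(2\log m+5)/J$, every first-round query meets all groups or none. In that case the groups determine the answers, and their partition still has distribution $\mu$. Reveal the groups and contract. □

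**Lemma 13.** *For fixed $r$ and $\max\{4,r+2\}\le k<(\log n)^{10}$, we have $R_r(n,k)=\Omega((L\log n)^{1/r})$.*

*Proof.* Implied constants may depend on $r$, and we may assume $n$ is large in terms of $r$. Put
$$z=\tfrac12(L\log n)^{1/r},\qquad n_i=2^{\lceil z^i/L\rceil},\qquad q=z/A,$$
where the constant $A$ is chosen below. Let $N=\lfloor(k-r)/2\rfloor$ if this number is at least $10^4$, and let $N=1$ otherwise.

Define $\mu_0=D(N,1)$ and $\mu_i=\mu_{i-1}^{[n_i]}$. Since $L\le10\log\log n$, for large $n$ we have $n_1\ge(3N)^2$, $n_{i+1}\ge n_i^2$ and $n_r\le n$. The distributions are thus defined, and $\mu_r$ has $2N+r\le k$ parts.

If $N=1$, then $L=O(1)$ and $P_0(\mu_0)=1/3$. Lemma 12 gives $P_1(\mu_1)\le1/3+O(1/A)$.

If $N\ge10^4$, apply Lemma 10 to $\mu_1$ with $u=1$, $\eta=\frac18\log N=\Omega(L)$ and $N'=\lfloor\sqrt N/2\rfloor\ge50$. By concavity and the first bound in Lemma 9, we may take $H=O(q/\log n_1)=O(L/A)$. Hence $P_1(\mu_1)\le1/3+4/50+O(1/A)$.

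In both cases, each further application of Lemma 12 adds $O(q\log n_i/\log n_{i+1})=O(1/A)$. For a sufficiently large $A$ we get $P_r(\mu_r)<2/3$, so $R_r(n,k)>q$. □

Combining the lower bounds with Section 3 gives the randomized rows of Table 1.

**Theorem 14.** *For all $n\ge4$ and $r\ge1$,*
$$R_r(n,n)=\Theta(\log n\cdot\log^{(r)}n),$$
*with absolute constants. For $\max\{4,r+2\}\le k\le n$,*
$$R_r(n,k)=\Theta(T_r(n,k)),$$
*with constants depending only on $r$.*

*Proof.* The upper bounds follow from Theorems 5 and 6 and Lemma 4.

Suppose $k\ge(\log n)^{10}$. Theorem 11 gives $\max\{R_r(n,k),L\}\ge W_r/K$. By Lemma 8, $R_r(n,k)=\Omega(W_r)$ with an absolute constant. Lemma 4 now gives both lower bounds in this range. The range includes $k=n$ for all but finitely many $n$, and for those $n$ the first lower bound follows from $R_r(n,n)\ge1$.

If $k<(\log n)^{10}$, then the second term of $T_r(n,k)$ is at most $L^2\le(10\log\log n)^2$. For fixed $r$ this is $O((L\log n)^{1/r})$, so Lemma 13 completes the proof. □

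The condition $k\ge r+2$ is necessary. If $k\le r+1$, then $k-1$ rounds with one single-vertex query each find all components.
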